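# Noise Makes One Hidden Layer ReLU Networks Quadratically Harder to Learn From Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Klivans, and Meka showed that every one hidden layer ReLU network can be learned in polynomial time from exact queries. They suggested that noise in the answers might make the problem provably harder. We confirm this under the hypergraphic planted clique conjecture. For any $\gamma>0$ we construct networks of width $k$ in dimension at most $k^{\gamma}$, with an oracle that is accurate to within $k^{-\Omega(1)}$ on a ball holding almost all of the Gaussian mass. Any polynomial-time learner with nontrivial square loss must make $k^{2-\gamma}$ queries and output $k^{2-\gamma}$ bits. It must also copy so much of the noise that its hypothesis can be traced to the oracle. If either the noise or the time bound is removed, $k^{1+O(\gamma)}$ queries suffice. A matching algorithm shows that the exponent $2$ is optimal at this scale of weights, for any fixed perturbation of the answers.

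## 1 Introduction

How many queries does it take to copy a neural network? We study this question for networks
$$F(x)=\sum_{i=1}^k s_i\,\sigma(\langle w_i,x\rangle-b_i),$$
where $\sigma$ is the ReLU, $w_i\in\mathbb R^d$, and $s_i\in\{\pm1\}$. The learner chooses inputs and seeks a hypothesis $F'$ with small square loss $\|F-F'\|^2=\mathbb E_{x\sim\mathcal N(0,\mathrm{Id})}[(F(x)-F'(x))^2]$.

Chen, Klivans, and Meka [CKM21] solved this problem in polynomial time for every $F$, provided the answers are exact. In discussing defenses against model extraction, they raised two possibilities. Suitable noise in the answers might lead to provable hardness, and query lower bounds might tell a server how many queries to allow. We show that the two work together: a little noise can square the number of queries that an efficient attacker needs.

Let $\mathbb B$ be the ball of radius $2\sqrt d$ about the origin, which misses at most $e^{-d/2}$ of the Gaussian mass. An *$\eta$-accurate oracle* for $F$ is a fixed function $\tilde F$ with $|\tilde F(x)-F(x)|\le\eta$ for every $x\in\mathbb B$. Outside $\mathbb B$ it declines to answer, which we record as $\tilde F(x)=0$. The learner may be adaptive and may output any hypothesis that can be evaluated in polynomial time.

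**Theorem 1.1.** *Assume the hypergraphic planted clique conjecture (Conjecture 2.5). For every $\gamma>0$ there is a $c>0$ and, for an infinite sequence of widths $k$, an efficiently samplable distribution over networks $F$, $k^{-c}$-accurate oracles $\tilde F$, and keys $G$ with the following properties. The networks have $d\le k^\gamma$ and $\|w_i\|,|b_i|\le k^{-1/2+\gamma}$. With probability $1-o(1)$ they satisfy $\|F\|=1\pm o(1)$ and $\|F\|_4\le2$.*

*Fix $\epsilon<1$ and a polynomial-time learner with access to $\tilde F$. With probability $1-o(1)$, either $\|F-F'\|^2>\epsilon$ or all of the following hold.*

1. *The learner makes more than $k^{2-\gamma}$ queries.*
2. *$F'$ has no description of at most $k^{2-\gamma}$ bits, in any encoding fixed in advance.*
3. *$F'$ is flagged by a polynomial-time test that uses $G$ and black-box access to $F'$. The test does not depend on the learner, and it flags a function chosen independently of $G$ with probability at most $2e^{-k}$.*

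The lower bound needs both the noise and the time limit. Exhaustive search learns these networks from $\tilde O(kd)$ noisy queries, and a polynomial-time algorithm learns them from $\tilde O(kd)$ exact queries inside $\mathbb B$ (Proposition 5.3).

Our second result limits what any such perturbation can achieve.

**Theorem 1.2.** *Let $F$ be a network with $\sum_i\|w_i\|\le A$ and $\|F\|_4\le2$, where $A\ge1$. Let $\tilde F$ be any function with $\|\tilde F-F\|\le\eta$. Given $A$ and $\alpha\in(0,1)$, an algorithm running in time $\mathrm{poly}(A,d,1/\alpha)$ outputs $F'$ with $\|F'-F\|\le\eta+\alpha$ with probability $0.99$. Its number of queries to $\tilde F$ and the bit length of $F'$ are both $\tilde O(A^4d^5/\alpha^{12})$.*

For the parameters of Theorem 1.1 and constant $\alpha$, this bound is $k^{2+O(\gamma)}$. In the notation $R=\max_i\|w_i\|$ of [CKM21], the two theorems say that the best exponent of $kR$ in the query complexity of an efficient noise-tolerant learner is exactly $4$.

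The perturbation in Theorem 1.1 depends on the network. A polynomial gap remains when the server simply adds Gaussian noise.

**Theorem 1.3.** *Assume Conjecture 2.5. For every $\gamma>0$ there is a $c>0$ and, for an infinite sequence of widths $k$, a distribution over networks and a noise process with the following properties. The networks have $d\le k^\gamma$ and $\|w_i\|,|b_i|\le1$, and with probability $1-o(1)$ they satisfy $\|F\|=1\pm o(1)$ and $\|F\|_4\le2$. The noise is additive, Gaussian, centered, and independent of $F$, with variance at most $k^{-c}$ per answer. For any fixed $\epsilon<1$, a polynomial-time learner making $k^{4/3-\gamma}$ noisy queries in $\mathbb B$ reaches square loss $\epsilon$ with probability $o(1)$.*

### 1.1 Our Approach

Split the input into $t$ blocks $x_1,\dots,x_t\in\mathbb R^n$, where $t$ is a large constant. A few neurons can approximate a product $\prod_i\langle u_i,x_i\rangle$. So a network of width about $r$ can approximate the multilinear form of a tensor $T$ that is a sum of $r$ random rank-one terms, or *spikes*. We take $r$ slightly above $n^{t/2}$, so that $T$ has about $r^2$ entries. The server answers according to $W=T+\nu G$, where $G$ is a secret Gaussian tensor and $\nu G$ is much smaller than $T$. This erases the critical points that exact extraction looks for.

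A learner can read all of $W$ and output it, noise included. Our main step is to show that it cannot do much better: *every efficient estimator that correlates with $T$ also correlates strongly with $G$* (Theorem 3.2). Correlation $\tau$ with a Gaussian vector costs about $\tau^2$ queries and $\tau^2$ bits, and the holder of $G$ can measure it. This gives all three parts of Theorem 1.1.

To prove this step, we take a tensor $Y$ that is either pure noise or noise plus one spike. We add $r-1$ spikes of our own, run the estimator, and average its output over our choices. By symmetry, the linear part of this averaged map is a multiple of the identity, and the multiple is determined by the estimator's correlation with the noise. If that correlation is small, the map barely responds to pure noise. Yet it must respond to a hidden spike, which is exchangeable with the spikes we added. It therefore detects the spike below the conjectured threshold.

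One difficulty remains. At points aligned with a spike, $W$ can be far from the network, so an accurate oracle cannot answer with $W$. A second reduction shows that an efficient learner never finds such a point (Lemma 3.5).

For Theorem 1.2 we sweep through the coordinates, keeping a small space of functions of those seen so far. Across each split of the coordinates, $F$ has nuclear norm $O(A)$. Singular values much smaller than $1/A$ can therefore be discarded, which leaves about $A^2$ directions and $A^4$ coefficients.

### 1.2 Comparison to Previous Approaches

The "bump" example of [CKM21] and the single-ReLU query bounds of [DKM26] are information-theoretic. Cryptographic hardness of learning from queries is known above a certain constant depth [CGKM22]. For one ReLU, [DKKTZ24] prove hardness of agnostic query learning when the hypothesis must itself be a ReLU. We know of no published computational lower bound for one hidden layer under the Gaussian that allows both adaptive queries and arbitrary hypotheses.

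Gaps between statistical and computational sample complexity are familiar for *random* observations. Examples include tensor completion [BM16, FR19] and, partly by methods of statistical physics, noisy single-index models and wide committee machines [DKLM26]. Such gaps need not survive queries.

**Example 1.4.** Completing a noisy rank-one tensor from random entries is believed to require about $n^{t/2}$ entries in polynomial time. A learner that chooses its entries can fix all indices but one and read off one factor at a time.

We therefore use high rank. Here the usual comparison with an unstructured instance fails, since a random tensor of rank $r\ll n^t$ is easily distinguished from a Gaussian one. Wein [Wei23] points out this obstacle and proves low-degree hardness of recovering a component when $r\gg n^{t/2}$. Our Lemma 3.5 is a statement of that kind, proved by reduction in the presence of noise. Theorem 3.2 has to do more, because an improper learner need not recover any component.

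Our passage from cliques to one Gaussian spike is standard [MW15, BBH18, ZX18, BB20]. Hiding one instance among self-generated ones is the usual device of direct-sum arguments.

Memorization can be necessary for information-theoretic reasons [BBFST21], and cryptographically designed tasks can force efficient learners to use large models [GJM+22]. Watermarking by a Gaussian perturbation and a correlation test goes back to [CKLS97], and output perturbations have been used to mark distilled models [CCC+22]. Limits of extraction defenses are studied in [Kar23, Dis27]. Part 3 of Theorem 1.1 gives networks for which no efficient attacker can remove such a mark.

On the algorithmic side, Liu [Liu25] handles separated neurons under sufficiently small uniform noise. The algorithm of [DKKTZ24] handles arbitrary noise in time exponential in a polynomial of the width and inverse accuracy. Our sweep follows the tensor-train SVD [Ose11] and the learning of matrix product states [CPF+10, BBK+25]; see [AD26] for states that are bounded sums of simple ones. The Fourier representation of a neuron is in the spirit of [Bar93]. The point of Theorem 1.2 is the exponent $4$.

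**Limitations and Societal Impact.** The lower bounds are conditional and asymptotic, and they concern specially constructed networks. Our server also spends time about $k^2$ per answer. The results show that a provable safeguard can exist, but they do not certify any deployed model. The hypothesis in Theorem 1.2 is a tensor train rather than a network. We do not know whether $4/3$ is optimal in Theorem 1.3, or whether larger weights can force more than $k^2$ queries.

## 2 Preliminaries

**Notation.** For functions, $\|\cdot\|$ and $\|\cdot\|_4$ are the Gaussian $L_2$ and $L_4$ norms. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{clip}_M$ for truncation to $[-M,M]$, and note that
$$\|\mathrm{clip}_M F-F\|\le\|F\|_4^2/M.\tag{1}$$
Implicit constants may depend on the tensor order $t$. Algorithms are randomized and may use real arithmetic, elementary functions, Gaussian samples, and eigendecompositions. Conjecture 2.5 is understood in the same model.

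### 2.1 Tensors and Spikes

Let $\mathcal H=(\mathbb R^n)^{\otimes t}$, $D=n^t$, and $d=tn$. For $x=(x_1,\dots,x_t)\in\mathbb R^d$ and $T\in\mathcal H$, put $x^\otimes=x_1\otimes\cdots\otimes x_t$ and $T(x)=\langle T,x^\otimes\rangle$. This embeds $\mathcal H$ isometrically in Gaussian $L_2$.

A *spike* is a tensor $U=u_1\otimes\cdots\otimes u_t$ of unit vectors. In a *random spike* the $u_i$ are independent and uniform, so $\mathbb E\,UU^\top=\mathrm{Id}/D$. A *Gaussian tensor* has independent $\mathcal N(0,1)$ entries.

The group $\Gamma=O(n)^t$ acts orthogonally on $\mathbb R^d$ and on $\mathcal H$, and transitively on spikes. A linear map on $\mathcal H$ that commutes with $\Gamma$ is scalar. Indeed, sign changes force it to be diagonal, and permutations force the diagonal to be constant.

### 2.2 Gaussian Analysis and Concentration

Let $P_\rho f(y)=\mathbb E f(\rho y+\sqrt{1-\rho^2}\,g)$, where $g$ is standard Gaussian.

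**Fact 2.1** (see [O'D14]). *If $f=\sum_\ell f_\ell$ is the decomposition of $f$ by Hermite degree, then $P_\rho f=\sum_\ell\rho^\ell f_\ell$. For scalar $\varphi$ and $\rho\in[0,1]$, we have $\mathrm{Var}(P_\rho\varphi)\le\rho^2\,\mathbb E\varphi^2$ and $\|P_\rho\varphi\|_2\le\|\varphi\|_{1+\rho^2}$.*

**Fact 2.2** (Matrix Chernoff [Tro15, Theorem 5.1.1]). *Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $L$, with $\mathbb ES=\mu\,\mathrm{Id}$. Then $\mathbb E\|S\|_{\rm op}\le2\mu+L\log m$ and $\Pr[\lambda_{\min}(S)\le\mu/2]\le me^{-\mu/(8L)}$.*

**Fact 2.3.** *An $m\times m$ standard Gaussian matrix has operator norm at most $3\sqrt m$, except with probability $e^{-m/2}$.*

**Fact 2.4.** *If $X$ is Gaussian with mean $\mu\ge2a>0$ and any variance, then $\Pr[|X|\le a]\le2a/\mu$.*

*Proof.* On $[-a,a]$ the density is at most $\sup_{s>0}e^{-\mu^2/(8s^2)}/(s\sqrt{2\pi})\le1/\mu$. ∎

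### 2.3 The Hardness Assumption

Let $\mathcal G_t(N)$ be the random $t$-uniform hypergraph on $N$ vertices with edge probability $1/2$. Let $\mathcal G_t(N,\kappa)$ be the same hypergraph with a clique added on $\kappa$ random vertices.

**Conjecture 2.5** (Hypergraphic planted clique [ZX18, LZ20]). *Fix $t\ge3$ and $\delta>0$, and let $\kappa\le N^{1/2-\delta}$. For every polynomial-time test between $\mathcal G_t(N)$ and $\mathcal G_t(N,\kappa)$, the sum of the two error probabilities has positive limit inferior.*

This is a weak form of the conjecture: [LZ20] asks for a limit inferior above $1/2$. We use it only through the following form of the hardness of tensor PCA.

**Lemma 2.6.** *Assume Conjecture 2.5, and let $\theta_*=n^{t/4-1/(2t)}$. There is an explicit set $\Theta\subset[\theta_*,n^{t/2}]$ of size at most $n^t$ for which no polynomial-time test has both of the following properties along an infinite sequence of $n$. Here $G_0,G_0'$ are independent Gaussian tensors.*

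- *(Null) It accepts $(Y,Y')=(G_0,G_0')$ with probability $o(1)$.*
- *(Planted) It accepts $(Y,Y')=(\theta U+G_0,\ \theta U+G_0')$ with probability $1-o(1)$, uniformly over $\theta\in\Theta$ and spikes $U$.*

*Proof.* Take $N=tn$ and $\kappa=\lceil n^{1/2-1/(2t^2)}\rceil$. Split the vertices into $t$ parts of size $n$, and form the $0/1$ tensor of edges that meet every part.

Let $\mu=1/\log n$ and let $\phi$ be the standard normal density. Replace each $1$ by a sample of $\mathcal N(\mu,1)$. Replace each $0$ by a sample from the density proportional to $(2\phi(y)-\phi(y-\mu))_+$, drawn by rejection from $\phi$. The bracket is negative only when $y>(\log2)/\mu$, so its negative part has mass $n^{-\omega(1)}$. A fair bit therefore becomes $\mathcal N(0,1)$, up to total variation $n^{-\omega(1)}$.

Up to total variation $o(1)$, the resulting tensor $X$ is Gaussian in the null case. In the planted case it is Gaussian with mean $\mu\,\mathbf 1_{K_1}\otimes\cdots\otimes\mathbf 1_{K_t}$, where $K_i$ is the set of clique vertices in part $i$.

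Output the pair $(X\pm X')/\sqrt2$ for a fresh Gaussian tensor $X'$. It has the required form with $\theta^2=\mu^2\prod_i|K_i|/2$. With probability $1-o(1)$ every $|K_i|\ge\kappa/(2t)$, and then $\theta\ge\theta_*$ for large $n$. Let $\Theta$ consist of the numbers $\mu\sqrt{j/2}\ge\theta_*$ with $j\le n^t$ an integer. ∎

## 3 Tensors with Many Spikes

Throughout Sections 3 and 4 we assume Conjecture 2.5, fix an odd $t\ge17$, and set
$$r=\lceil n^{t/2+8}\rceil,\qquad\nu=n^{-t/2-1},\qquad\tau=n^{t/2-3},\qquad\lambda=n^{1/4+1/t}.$$
Note that $r\le D$. For independent random spikes $U_j=u_{j,1}\otimes\cdots\otimes u_{j,t}$ and a Gaussian tensor $G$, define
$$T=\frac1{\sqrt r}\sum_{j=1}^rU_j,\qquad W=T+\nu G.\tag{2}$$
In this section we prove two limits on what an efficient algorithm can do when given all of $W$.

### 3.1 Hiding One Spike Among Many

For $\theta\in\Theta$ let $\rho_\theta=1/(\nu\theta\sqrt r)$. Then $\rho_\theta\le\rho_*:=1/(\nu\theta_*\sqrt r)\le n^{-5/2}$. Given a tensor $Y$ and a guess $\theta$, draw a fresh Gaussian tensor $G_1$ and fresh random spikes $U_2,\dots,U_r$, and form
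$$Z=\rho_\theta Y+\sqrt{1-\rho_\theta^2}\,G_1,\qquad W[Z]=\nu Z+\frac1{\sqrt r}\sum_{j=2}^rU_j.\tag{3}$$

**Observation 3.1.** *Suppose $Y=\theta U+G_0$, and put $G=\rho_\theta G_0+\sqrt{1-\rho_\theta^2}\,G_1$. Then $Z=\rho_\theta\theta U+G$. Since $\nu\rho_\theta\theta=r^{-1/2}$, the tensor $W[Z]$ is exactly the tensor $W$ of (2) with $U_1=U$.*

We will also *symmetrize* algorithms. This means applying a Haar-random $g\in\Gamma$ to the input and $g^{-1}$ to the output. The result is equivariant in distribution. Because (2) is $\Gamma$-invariant, the probability of any $\Gamma$-invariant event is unchanged.

### 3.2 Efficient Estimators Retain the Noise

Our goal in this subsection is the following theorem.

**Theorem 3.2.** *Suppose a polynomial-time algorithm maps $W$ to a tensor $V$ with $\|V\|\le1$. For every constant $c_0>0$,*
$$\Pr\big[\langle V,T\rangle\ge c_0\ \text{ and }\ |\langle V,G\rangle|\le\tau\big]=o(1).$$

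For comparison, the trivial estimator $W/\|W\|$ has correlation about $n^{t/2-1}=n^2\tau$ with $G$.

Suppose the probability is at least $p>0$ for infinitely many $n$, and consider only those $n$. Symmetrize the algorithm, and have it output $0$ whenever $\langle V,W\rangle<c_0/2$. Since $\nu\tau=n^{-4}$, the event in the theorem still has probability at least $p$ for large $n$. In addition,
$$|\langle V,G\rangle|\le2\tau\quad\Longrightarrow\quad\langle V,T\rangle\ge0.\tag{4}$$

Let $\chi:\mathbb R\to[0,1]$ be $(1/\tau)$-Lipschitz, equal to $1$ on $[-\tau,\tau]$, and equal to $0$ outside $[-2\tau,2\tau]$. For $Z\in\mathcal H$ define
$$f(Z)=\mathbb E\big[\chi(\langle V,Z\rangle)\,V\big],$$
where $V$ is the output on $W[Z]$. The expectation is over $U_2,\dots,U_r$ and the algorithm's coins. Then
$$\|f(Z)\|\le1,\qquad|\langle f(Z),Z\rangle|\le2\tau,\qquad f(gZ)=gf(Z)\ \text{ for }g\in\Gamma.\tag{5}$$
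Our test statistics are $S_\theta=\langle P_{\rho_\theta}f(Y),Y'\rangle$. We measure them against $\Lambda=\theta_*/\sqrt r$.

**Lemma 3.3.** *In the null case, $\mathbb E\max_{\theta\in\Theta}|S_\theta|\le4\Lambda/n$.*

*Proof.* Some element of $\Gamma$ acts on $\mathcal H$ as $-\mathrm{Id}$. So $f$ is odd, and its even Hermite components vanish.

The linear component is $f_1(Z)=MZ$, where $M=\mathbb E[f(Z)Z^\top]$ for Gaussian $Z$. This matrix commutes with $\Gamma$, so $M=a\,\mathrm{Id}$. Taking traces and using (5) gives $|a|\le2\tau/D$. Hence $\mathbb E\|f_1\|^2=a^2D\le4\tau^2/D=4n^{-6}$. Also $\mathbb E\|f_\ell\|^2\le1$ for every $\ell$.

Since $Y'$ is Gaussian and independent of $Y$, we have $\mathbb E\langle f_\ell(Y),Y'\rangle^2=\mathbb E\|f_\ell\|^2$. Therefore
$$\mathbb E\max_\theta|S_\theta|\le\sum_\ell\rho_*^\ell\,\mathbb E|\langle f_\ell(Y),Y'\rangle|\le2\rho_*n^{-3}+2\rho_*^3\le4\rho_*n^{-3}.$$
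Finally, $\rho_*=\Lambda/(\nu\theta_*^2)=\Lambda n^{1+1/t}$. ∎

**Lemma 3.4.** *In the planted case with parameters $\theta$ and $U$, we have $|S_\theta|>2\Lambda/\sqrt n$ with probability $1-o(1)$, uniformly in $\theta$ and $U$.*

*Proof.* Write $\rho=\rho_\theta$. Run the algorithm on the tensor $W$ of (2), and set
$$X=\chi\big(\langle V,\,G+\rho\theta U_1\rangle\big)\langle V,U_1\rangle,\qquad\tilde X=\chi\big(\langle V,G\rangle\big)\langle V,U_1\rangle.$$
The output depends on the spikes only through their sum, so they are exchangeable given $(V,G)$. By (4),
$$\mathbb E\tilde X=\frac1{\sqrt r}\,\mathbb E\big[\chi(\langle V,G\rangle)\langle V,T\rangle\big]\ge\frac{pc_0}{\sqrt r}.$$
By exchangeability and Fact 2.2,
$$\mathbb EX^2\le\mathbb E\langle V,U_1\rangle^2\le\frac1r\,\mathbb E\Big\|\sum_jU_jU_j^\top\Big\|_{\rm op}\le\frac{2+\log D}r.\tag{6}$$
The Lipschitz bound on $\chi$ gives $|X-\tilde X|\le(\rho\theta/\tau)\langle V,U_1\rangle^2$. Thus
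$$\mathbb E|X-\tilde X|\le\frac1{\sqrt r}\cdot\frac{2+\log D}{\nu\tau r}=o(r^{-1/2}),$$
and so $\mathbb EX\ge pc_0/(2\sqrt r)$ for large $n$. By equivariance, conditioning on $U_1=U$ does not change the law of $X$.

Let $\varphi(G)=\langle f(\rho\theta U+G),U\rangle$. By Observation 3.1, $\varphi(G)=\mathbb E[X\mid U_1=U,\ G]$ and $\langle P_\rho f(Y),U\rangle=P_\rho\varphi(G_0)$. The latter has mean $\mathbb EX$. By Fact 2.1 and (6), its variance is at most $\rho^2(2+\log D)/r=o(1/r)$. So with probability $1-o(1)$ it is at least $pc_0/(4\sqrt r)$.

Condition on such a $Y$. Then $S_\theta=\theta\langle P_\rho f(Y),U\rangle+\langle P_\rho f(Y),G_0'\rangle$ is Gaussian with mean at least $pc_0\Lambda/4$. Apply Fact 2.4 with $a=2\Lambda/\sqrt n$. ∎

*Proof of Theorem 3.2.* Each run of the algorithm on (3) gives an unbiased estimate $\chi(\langle V,Z\rangle)\langle V,Y'\rangle$ of $S_\theta$, bounded by $\|Y'\|$. With probability $1-o(1)$ this norm is polynomial in $n$. So are $|\Theta|$ and $1/\Lambda$. Polynomially many runs therefore estimate every $S_\theta$ to within $\Lambda/(2\sqrt n)$, with probability $1-o(1)$.

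Accept if some estimate exceeds $\Lambda/\sqrt n$ in absolute value. By Lemma 3.3 with Markov's inequality, and by Lemma 3.4, this test contradicts Lemma 2.6. ∎

### 3.3 Aligned Points Are Hard to Find

Say that $x\in\mathbb B$ is *aligned with* $U_j$ if $|\langle u_{j,i},x_i\rangle|>\lambda$ for some $i$. Call $x$ *aligned* if this holds for some $j$.

**Lemma 3.5.** *Suppose a polynomial-time algorithm maps $W$ to a list of points in $\mathbb B$. The list contains an aligned point with probability $o(1)$.*

*Proof.* Suppose the probability is at least $p>0$ for infinitely many $n$, and symmetrize the algorithm. For a spike $U$, let $\varphi(G)$ be the probability, given $G$ and $U_1=U$, that the list contains a point aligned with $U_1$. By exchangeability and equivariance, $m:=\mathbb E\varphi\ge p/r$.

Consider the following test. For each $\theta\in\Theta$, run the algorithm on $nr$ independent samples of (3). For every point $x$ produced and every $i$ with $x_i\ne0$, contract $Y'$ with $x_i/\|x_i\|$ in mode $i$. Flatten the result into a square matrix of side $n^{(t-1)/2}$. Accept if some such matrix has operator norm above $3n^{(t-1)/4}$.

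The points are independent of $G_0'$. By Fact 2.3 and a union bound, with probability $1-o(1)$ the contribution of $G_0'$ to every matrix has norm at most $3n^{(t-1)/4}$. In particular, the test rejects in the null case.

In the planted case, a run with the correct $\theta$ finds a point aligned with $U$ with conditional probability $P_\rho\varphi(G_0)$, where $\rho=\rho_\theta$. Let $\rho_0^2=1/\log n$. Since $0\le\varphi\le1$ and $m\ge n^{-O(1)}$, Fact 2.1 gives
$$\mathrm{Var}(P_\rho\varphi)\le\frac{\rho^2}{\rho_0^2}\|P_{\rho_0}\varphi\|_2^2\le\rho^2\log n\cdot m^{2/(1+\rho_0^2)}=o(m^2).$$
So with probability $1-o(1)$ we have $P_\rho\varphi(G_0)\ge p/(2r)$, and one of the $nr$ runs succeeds. For the resulting $x$ and $i$, the spike contributes a rank-one matrix of norm at least
$$\frac{\theta_*\lambda}{2\sqrt{tn}}=\frac{n^{1/(2t)}}{2\sqrt t}\,n^{(t-1)/4}>6n^{(t-1)/4}$$
for large $n$. The test then accepts, which contradicts Lemma 2.6. ∎

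## 4 Lower Bounds for Learning from Noisy Queries

In Section 4.1 we turn $T$ into a network, and in Section 4.2 we turn a hypothesis back into a tensor. Section 4.3 proves Theorems 1.1 and 1.3.

### 4.1 From Spikes to Neurons

We use two settings of a range $L$ and a mesh $\Delta$:

- **Setting I**, for Theorem 1.1: $L=\lceil\log n\rceil$ and $\Delta=1/n$.
- **Setting II**, for Theorem 1.3: $L=\lceil t\lambda\rceil$ and $\Delta=1/\lceil n^{t/4+1}\rceil$.

Let $\psi$ be the piecewise linear interpolant of $y^t$ at the multiples of $\Delta$ in $[-L,L]$, with its two outer pieces extended to infinity. For $z\in\mathbb R^t$ and $x\in\mathbb R^d$, define
$$N(z)=\frac1{2^tt!}\sum_{s\in\{\pm1\}^t}\Big(\prod_is_i\Big)\psi(\langle s,z\rangle),\qquad F(x)=\frac1{\sqrt r}\sum_{j=1}^rN(z_j(x)),\tag{7}$$
where $z_j(x)=(\langle u_{j,i},x_i\rangle)_{i\le t}$.

**Lemma 4.1.** *For large $n$, $F$ is a one hidden layer network with $\|w_i\|,|b_i|\le r^{-1/2}$. Its width $k$ is at least $r$, and is at most $n^{t/2+10}$ in Setting I and $n^{3t/4+10}$ in Setting II. With probability $1-o(1)$:*

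*(a) $\|T\|=1\pm o(1)$, $\|F-T\|_4=o(1)$, and $\|F\|_4\le2$;*

*(b) $|F(x)-T(x)|\le n\Delta^2$ for every $x\in\mathbb B$ that is not aligned;*

*(c) $|\nu G(x)|\le n^{-2/5}$ for every $x\in\mathbb B$.*

*Proof.* Up to an affine function, $\psi(y)=\sum_ac_a\sigma(y-a)$, where $a$ ranges over the $2L/\Delta-1$ interior grid points and $|c_a|\le t^2\Delta L^{t-2}$. The affine part cancels in the signed sum (7). So $k=2^tr(2L/\Delta-1)$. After the coefficients are absorbed into the neurons, all weights and biases are $O(\Delta L^{t-1}/\sqrt r)=o(r^{-1/2})$.

If $\psi(y)$ is replaced by $y^t$, the polarization identity turns $N(z)$ into $\prod_iz_i$. Let $e(z)=N(z)-\prod_iz_i$, so that $F-T=r^{-1/2}\sum_je(z_j(x))$. The function $e$ is odd in each coordinate. The interpolation error of $\psi$ is $O(\Delta^2(1+|y|)^t)$ on $[-L,L]$ and at most $|y|^t$ outside it. Hence
$$|e(z)|\le O\big((1+\|z\|_1)^t\big)\cdot\big(\Delta^2+\mathbf 1[\|z\|_1>L]\big).\tag{8}$$

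*Part (a).* For fixed $x$, the terms $e(z_j(x))$ are independent and symmetric. For fixed spikes and Gaussian $x$, each $z_j(x)$ is standard Gaussian. So $\mathbb E\|F-T\|_4^4\le3\|e\|_4^4=o(1)$ by (8). Next, $\|T\|^2$ has mean $1$ and variance at most $2/D$.

It remains to show that $\|T\|_4^4\to3$ in probability. For independent Gaussian $x,x'$, expand $T(x)^4$ and $T(x)^4T(x')^4$ over the spikes. Terms in which some spike occurs an odd number of times have mean zero. Of the rest, those in which a spike occurs at least four times contribute $O(1/r)$.

Up to a factor $1-O(1/r)$, the remaining terms are given by Wick's formula with covariance $K(x,x')=\prod_i(\langle x_i,x_i'\rangle/n)$. In every $L_p$ we have $K(x,x)\to1$ and $K(x,x')\to0$. Thus $\mathbb E\|T\|_4^4\to3$ and $\mathbb E\|T\|_4^8\to9$, as needed.

*Part (b).* Let $\bar e(z)$ be $e$ evaluated after clipping each coordinate of $z$ to $[-\lambda,\lambda]$. At points that are not aligned, $e(z_j(x))=\bar e(z_j(x))$ for all $j$. By (8), $|\bar e|$ is $O(\lambda^t)$ in Setting I and $O(\Delta^2\lambda^t)$ in Setting II. Both bounds are $O(\Delta^2\sqrt r/n)$.

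Fix $x\in\mathbb B$. The coordinates of $z_j(x)$ are $O(1)$-subgaussian, so (8) gives $\mathbb E\,\bar e(z_j(x))^2=O(\Delta^4)$. These variables are independent and symmetric. By Bernstein's inequality, except with probability $2e^{-n\log^2n}$,
$$\frac1{\sqrt r}\Big|\sum_j\bar e(z_j(x))\Big|=O\big(\Delta^2\sqrt n\log n+\Delta^2\log^2n\big).$$
The left side is $\mathrm{poly}(n)$-Lipschitz in $x$. A union bound over a net of $\mathbb B$ with inverse polynomial mesh, which has $e^{O(n\log n)}$ points, proves (b).

*Part (c).* For fixed $x\in\mathbb B$, the variable $\nu G(x)$ is Gaussian with standard deviation at most $\nu(2\sqrt d)^t=O(1/n)$. When $\|G\|\le2\sqrt D$, it is $\mathrm{poly}(n)$-Lipschitz on $\mathbb B$. The same net argument bounds it uniformly by $O(\log n/\sqrt n)$. ∎

### 4.2 Reading the Noise off a Hypothesis

Given a function $F'$, let $\hat M$ be the average of $F'(x)\,x^\otimes\,\mathbf 1[x\in\mathbb B]$ over $D^2$ fresh Gaussian points. Set
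$$V(F')=\hat M/\max(1,\|\hat M\|).$$
The test in Theorem 1.1 *flags* $F'$ if $|\langle V(F'),G\rangle|>\tau$. If $F'$ is independent of $G$, this happens with probability at most $2e^{-\tau^2/2}$.

We first analyze the *ideal oracle*, which answers $W(x)$ on $\mathbb B$ and $0$ elsewhere. Let $Q=n^{t-7}=\tau^2/n$.

**Lemma 4.2.** *Fix $\epsilon<1$ and a polynomial-time learner with access to the ideal oracle. In either setting, each of the following events has probability $o(1)$:*

*(i) $\|F-F'\|^2\le\epsilon$ and $F'$ is not flagged;*

*(ii) $F'$ is flagged and the learner makes at most $Q$ queries;*

*(iii) $F'$ is flagged and has a description of at most $Q$ bits.*

*Proof.* (i) Suppose that $\|F-F'\|^2\le\epsilon$ and that Lemma 4.1(a) holds. Then $\|F'\|\le3$. The tensor $M=\mathbb E[F'(x)x^\otimes]$ is the orthogonal projection of $F'$ onto $\mathcal H$, so $\|M-T\|\le\sqrt\epsilon+o(1)$.

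By Cauchy–Schwarz, $\hat M$ has bias $e^{-\Omega(n)}$ as an estimate of $M$. Its total variance is at most $9(4d)^t/D^2=o(1)$. So with probability $1-o(1)$ we have $\|\hat M-T\|\le\sqrt\epsilon+o(1)$. This gives $\langle\hat M,T\rangle\ge1-\sqrt\epsilon-o(1)$ and $\|\hat M\|\le2$, and hence $\langle V(F'),T\rangle\ge(1-\sqrt\epsilon)/3$. Since $V(F')$ is computed from $W$ in polynomial time, Theorem 3.2 applies.

(ii) Stop the learner and output $0$ if it attempts more than $Q$ queries. Condition on $T$ and on all coins, including those used for $V=V(F')$. Each query then reveals one adaptively chosen linear functional of $G$. Orthonormalize these functionals, pad them to exactly $Q$, and let $\Pi$ project onto their span.

By rotational invariance and induction on the queries, the revealed coordinates are independent standard normals. Given them, $(\mathrm{Id}-\Pi)G$ is standard Gaussian on the orthogonal complement, and $V$ is fixed. Therefore $\mathbb E\langle V,G\rangle^2\le\mathbb E\|\Pi G\|^2+1=Q+1=o(\tau^2)$. Apply Markov's inequality.

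(iii) There are fewer than $2^{Q+1}$ descriptions, and each names a function that does not depend on $G$. The probability that any of these functions is flagged is at most $2^{Q+2}e^{-\tau^2/2}=o(1)$. ∎

### 4.3 Putting Everything Together

*Proof of Theorem 1.1.* Use Setting I, with key $G$ and $\eta=n^{-1/3}$. For $x\in\mathbb B$, let $\tilde F(x)$ be the point of $[F(x)-\eta,\,F(x)+\eta]$ closest to $W(x)$. This oracle is $\eta$-accurate by construction. By Lemma 4.1(b) and (c), with probability $1-o(1)$ it agrees with the ideal oracle at every point that is not aligned.

Run the learner on both oracles with the same coins. By Lemma 3.5, with probability $1-o(1)$ the ideal run makes no aligned query. The two runs are then identical, so Lemma 4.2 also holds for $\tilde F$. This gives the three conclusions with $Q$ in place of $k^{2-\gamma}$.

Finally, $n^{t/2+8}\le r\le k\le n^{t/2+10}$. For $t$ large in terms of $\gamma$, and $n$ large,
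$$Q\ge k^{2-\gamma},\qquad d\le k^\gamma,\qquad r^{-1/2}\le k^{-1/2+\gamma},\qquad\tau^2\ge2k.$$
Also $\eta\le k^{-c}$ for $c=1/(3t/2+30)$. ∎

*Proof of Theorem 1.3.* Use Setting II. Answer a query $x\in\mathbb B$ with $F(x)+\nu G(x)+\xi$, where $\xi\sim\mathcal N(0,1/n)$ is fresh for each query. The noise is centered, Gaussian, and independent of $F$, and its variance is $O(1/n)$.

Consider a learner that makes at most $Q$ queries. Compare this real run with an ideal run in which the answers are $W(x)+\xi$. In the ideal run the learner could have added $\xi$ itself. By Lemmas 4.2 and 3.5, with probability $1-o(1)$ it has loss above $\epsilon$ and makes no aligned query.

Now fix $G$ and spikes satisfying Lemma 4.1(b), and stop both runs at the first aligned query. At each earlier query, the two answers are Gaussian with variance $1/n$, and their means differ by at most $n\Delta^2\le n^{-t/2-1}$. By the chain rule, the KL divergence between the stopped transcripts is at most $Qn^{-t-1}/2=o(1)$. By Pinsker's inequality, the real run also has loss above $\epsilon$ with probability $1-o(1)$.

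Since $r\le k\le n^{3t/4+10}$, large $t$ gives $Q\ge k^{4/3-\gamma}$ and $d\le k^\gamma$. ∎

## 5 Algorithms for Learning from Queries

Sections 5.1–5.3 prove Theorem 1.2. There $F$ is an arbitrary network satisfying its hypotheses, and all implicit constants are absolute. Section 5.4 returns to the networks of Section 4.

### 5.1 Nuclear Norms of One Hidden Layer Networks

For $i\in[d]$, view a function of $x$ as the kernel of an operator between $L_2(x_{>i})$ and $L_2(x_{\le i})$. Write $\|\cdot\|_{{\rm op},i}$ and $\|\cdot\|_{*,i}$ for its operator and nuclear norms. Then $|\langle g,h\rangle|\le\|g\|_{{\rm op},i}\|h\|_{*,i}$.

Let $B_0=\{0,1\}$, and let $B_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge1$. Let $E_{i,j}$ be the projection onto functions whose Hermite degree in the coordinate $x_i$ lies in $B_j$.

**Lemma 5.1.** *For all $i$ and $j$, $\|E_{i,j}F\|_{*,i}=O(A\,2^{-j/2})$.*

*Proof.* Consider $\sigma(z-b)$, where $z=\langle v,x\rangle$ and $\|v\|=1$. We have
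$$\sigma(z-b)=\frac{z-b}2+\frac1\pi\int_0^\infty\frac{1-\cos\omega(z-b)}{\omega^2}\,d\omega.$$
Write $z=z'+z''$, where $z'$ depends on $x_{\le i}$ and $z''$ on $x_{>i}$. Then $e^{\mathrm i\omega z}=e^{\mathrm i\omega z'}e^{\mathrm i\omega z''}$ has rank one and nuclear norm $1$.

First let $j\ge1$ and $J=2^j$. The projection $E_{i,j}$ annihilates affine functions, and $E_{i,j}e^{\mathrm i\omega z}$ has rank at most one. The squared moduli of the Hermite coefficients of $e^{\mathrm i\omega v_ix_i}$ form a Poisson distribution with mean $\omega^2v_i^2$. Its second factorial moment gives $\|E_{i,j}e^{\mathrm i\omega z}\|^2\le\min(1,2\omega^4/J^2)$. Hence
$$\|E_{i,j}\,\sigma(z-b)\|_{*,i}\le\int_0^\infty\frac{\min(1,\sqrt2\,\omega^2/J)}{\omega^2}\,d\omega=O(J^{-1/2}).$$
Summing over the neurons with weights $\|w_1\|,\dots,\|w_k\|$ proves the claim for $j\ge1$.

For $j=0$ it suffices to show $\|F\|_{*,i}=O(A)$. The term $z/2$ and the integral over $\omega\ge1$ have nuclear norm $O(1)$. For $\omega\le1$, Taylor's formula gives
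$$e^{\mathrm i\omega z}-1-\mathrm i\omega z=-\omega^2\int_0^1(1-u)(z'+z'')^2e^{\mathrm iu\omega z}\,du,$$
which has nuclear norm $O(\omega^2)$. So the integral over $\omega\le1$ is the sum of a constant, the term $-z\int_0^1\sin(\omega b)\,d\omega/\omega$, and a remainder of nuclear norm $O(1)$. The sine integral is at most $2$ in absolute value.

Summing over the neurons, $F=C+F_0$ with $C$ constant and $\|F_0\|\le\|F_0\|_{*,i}=O(A)$. Finally, $|C|\le\|F\|+\|F_0\|=O(A)$. ∎

### 5.2 Finding the Heavy Directions

**Lemma 5.2.** *Suppose we can query a function $f$ with $|f|\le M$. Let $\mathcal C\subset L_2(x_{\le i})$ have a known orthonormal basis $\Phi$ of size at most $m$, and let $1\le\ell\le m$. With $O(m\ell\log(m/\delta))$ queries we can find a subspace $\mathcal K\subseteq\mathcal C$ of dimension at most $4\ell$ with the following guarantee. With probability $1-\delta$, the projection of $f$ onto $(\mathcal C\ominus\mathcal K)\otimes L_2(x_{>i})$ has operator norm at most $M\sqrt{12/\ell}$.*

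*Proof.* Rescale so that $M=1$. For a suffix $y=x_{>i}$, let $c(y)=\mathbb E_{x_{\le i}}[f(x_{\le i},y)\Phi(x_{\le i})]$. By Bessel's inequality, $\|c(y)\|\le1$. Put $\Sigma=\mathbb E\,cc^\top$. We need $u^\top\Sigma u\le12/\ell$ for all unit vectors $u\perp\mathcal K$.

Draw $O(\ell\log(m/\delta))$ Gaussian suffixes. For each one, estimate $c$ by the empirical mean $\hat c$ over $100m$ fresh Gaussian prefixes, and set $\tilde c=\hat c\,\mathbf 1[\|\hat c\|\le2]$. Let $\hat\Sigma$ be the average of the matrices $\tilde c\tilde c^\top$. Let $\mathcal K$ be the span of its eigenvectors with eigenvalue above $1/\ell$. Since $\mathrm{Tr}\,\hat\Sigma\le4$, we have $\dim\mathcal K\le4\ell$.

Given $y$, the covariance of $\hat c$ is at most $\mathrm{Id}/(100m)$. Fix a unit vector $u$. By Markov's inequality, with probability at least $0.98$ both $\|\hat c-c\|\le1$ and $\langle u,\hat c-c\rangle^2\le1/\ell$. In that case $\tilde c=\hat c$ and $\langle u,c\rangle^2\le2\langle u,\tilde c\rangle^2+2/\ell$. Taking expectations,
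$$\Sigma\preceq3\Sigma',\qquad\text{where }\Sigma'=\mathbb E\,\tilde c\tilde c^\top+\mathrm{Id}/\ell.$$

The matrices $\Sigma'^{-1/2}(\tilde c\tilde c^\top+\mathrm{Id}/\ell)\Sigma'^{-1/2}$ have mean $\mathrm{Id}$ and norm at most $4\ell+1$. By Fact 2.2, $\Sigma'\preceq2(\hat\Sigma+\mathrm{Id}/\ell)$ with probability $1-\delta$. For unit $u\perp\mathcal K$ this gives $u^\top\Sigma u\le6(1/\ell+1/\ell)$. ∎

### 5.3 Sweeping Through the Coordinates

Let $M=16/\alpha$ and $f=\mathrm{clip}_M\tilde F$. By (1), $\|f-F\|\le\eta+\alpha/4$. Let $q$ be a power of two to be chosen below, and let $h_a$ denote the normalized Hermite polynomial of degree $a$.

**Algorithm** LearnFromNoisyQueries

1. Let $\mathcal S_0$ be the space of constants.
2. For $i=1,\dots,d$:
   - For each $j$ with $2^j\le q$, let $\mathcal C_{i,j}=\mathcal S_{i-1}\otimes\mathrm{span}\{h_a(x_i):a\in B_j\}$.
   - Apply Lemma 5.2 to $\mathcal C_{i,j}$ with $\ell=q/2^j$, $m=16q2^j$, and $\delta=1/(400dq)$, obtaining $\mathcal K_{i,j}$.
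   - Set $\mathcal S_i=\bigoplus_j\mathcal K_{i,j}$.
3. Estimate the projection $g$ of $f$ onto $\mathcal S_d$ from $O(qM^2/\alpha^2)$ Gaussian queries, and output the estimate.

*Proof of Theorem 1.2.* We have $\dim\mathcal S_i\le\sum_j4q/2^j\le8q$, so $m$ bounds the dimension of $\mathcal C_{i,j}$. Each call to Lemma 5.2 has $m\ell=16q^2$. The total number of queries is therefore $\tilde O(dq^2)$. The bases are evaluated recursively in polynomial time. With probability at least $0.995$ every call succeeds, and we assume this from now on.

For $2^j>q$, define $\mathcal C_{i,j}$ in the same way and put $\mathcal K_{i,j}=0$. Let $f_{i,j}$ be the projection of $f$ onto $(\mathcal C_{i,j}\ominus\mathcal K_{i,j})\otimes L_2(x_{>i})$. The spaces $\mathcal S_i\otimes L_2(x_{>i})$ decrease from all of $L_2$ to $\mathcal S_d$, so $f-g=\sum_{i,j}f_{i,j}$.

By Lemma 5.2, $\|f_{i,j}\|_{{\rm op},i}\le M\sqrt{12\cdot2^j/q}$ when $2^j\le q$. For all $j$ this norm is at most $M$. Since $\langle f_{i,j},F\rangle=\langle f_{i,j},E_{i,j}F\rangle$, Lemma 5.1 gives
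$$|\langle f-g,F\rangle|=O\Big(\frac{dMA\log q}{\sqrt q}\Big)\le\frac{\alpha^2}{32}$$
for a suitable $q=\tilde O(d^2A^2/\alpha^6)$. Because $f-g$ is orthogonal to $g$,
$$\|g-F\|^2=\|f-F\|^2-\|f-g\|^2+2\langle f-g,F\rangle\le(\eta+\alpha/2)^2.$$

In Step 3, each of the at most $8q$ coefficients has single-sample variance at most $M^2$. So the estimate is within $\alpha/4$ of $g$ with probability $0.995$.

The output is specified by a vector of norm $O(M)$ and by $d$ coefficient matrices, each with operator norm at most $1$ and $O(q^2\log q)$ nonzero entries. Rounding the entries to $O(\log(dq))$ bits changes the function by at most $\alpha/4$ in $L_2$. The total error is at most $\eta+\alpha$. The query count and the bit length are both $\tilde O(dq^2)=\tilde O(A^4d^5/\alpha^{12})$. ∎

### 5.4 Removing the Noise or the Time Bound

We close by checking that neither ingredient of Theorem 1.1 suffices alone. Part (b) uses the standard search for critical points [CJM20, CKM21, DG21], confined to $\mathbb B$.

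**Proposition 5.3.** *Fix $\epsilon>0$. The networks of Theorem 1.1 can be learned to square loss $\epsilon$, with probability $1-o(1)$, from $\tilde O(kd)$ queries in $\mathbb B$:*

*(a) in exponential time from $\tilde F$, with a hypothesis of $\tilde O(kd)$ bits;*

*(b) in polynomial time from exact answers.*

*Proof.* Let $M=16/\sqrt\epsilon$, so that $\|\mathrm{clip}_MF-F\|\le\sqrt\epsilon/4$ by (1). In both parts it suffices to learn $\mathrm{clip}_MF$ to error $o(1)$.

(a) Consider the width-$k$ networks whose parameters lie in $[-1,1]$ and have $O(\log k)$ bits, clipped to $[-M,M]$. There are $2^{\tilde O(kd)}$ of them. One is within $o(1)$ of $\mathrm{clip}_MF$, which is itself within $o(1)$ of $\mathrm{clip}_M\tilde F$. By Hoeffding's inequality and a union bound, it suffices to minimize the empirical square loss against $\mathrm{clip}_M\tilde F$ on $\tilde O(kd)$ Gaussian points.

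(b) The network is affine away from the hyperplanes $\langle s,z_j(x)\rangle=a$. With probability $1-o(1)$, any two distinct hyperplanes either meet at angle $\Omega(1)$ or are parallel at distance $\Omega(\Delta)$. Draw Gaussian points $y_0,\dots,y_m$, where $m=(k+1)\lceil\log^2k\rceil$. With probability $1-o(1)$ they all have norm at most $1.5\sqrt d$.

For a small enough $\zeta=1/\mathrm{poly}(k)$, with probability $1-o(1)$ no point of a segment $[y_0,y_i]$ is within $\zeta$ of two hyperplanes. To see this for a nonparallel pair, project onto the plane of their normals. The bad points project into a disc of radius $O(\zeta)$. A segment that meets this disc spends an $\Omega(\zeta/\sqrt d)$ fraction of its length in the disc of twice the radius, while the expected fraction is $O(\zeta^2)$. So each pair and segment fails with probability $O(\zeta\sqrt d)$.

Subdivide the segments dyadically, to a common depth $O(\log k)$, into pieces shorter than $\zeta$. Each grid point is Gaussian with covariance at least $\mathrm{Id}/2$. With probability $1-o(1)$, all grid points are at distance $1/\mathrm{poly}(k)$ from every hyperplane. Then $d+1$ queries recover the affine piece of $F$ at any of them.

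Start with $H$ equal to the affine piece at $y_0$. Then $F-H$ is a sum of at most one neuron per hyperplane, each inactive at $y_0$. Go through $y_1,y_2,\dots$ in order. Whenever $F(y_i)\ne H(y_i)$, bisect $[y_0,y_i]$ to find consecutive grid points $p,p'$ with $(F-H)(p)=0\ne(F-H)(p')$.

Only finitely many functions $F-H$ can arise, so almost surely $F-H$ vanishes on a neighborhood of $p$. Exactly one hyperplane then separates $p$ from $p'$, and the affine piece of $F-H$ at $p'$ identifies its neuron. Add that neuron to $H$.

There are at most $k$ updates, each costing $O(d+\log k)$ queries. So some block of $\lceil\log^2k\rceil$ consecutive samples causes no update. At the first such block, with probability $1-o(1)$, we have $\Pr_x[F(x)\ne H(x)]=o(1)$. Output $\mathrm{clip}_MH$. ∎
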